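# A dimension-free Bahadur representation for the data cloud wrapper

Claude

*Autonomous unpublished manuscript*

## Abstract

We obtain a Bahadur representation for the *data cloud wrapper* (DCW), a weighted projection quantile, with a remainder that is $O_P(n^{-1/4})$ uniformly in the dimension $p$. It covers the DCW as it is actually computed, with $p$ medians, $p$ median absolute deviations and a direction weight all estimated from the same $n$ observations. The features may be weakly dependent, and no relation between $n$ and $p$ is required. The representation is centered at a nonrandom adjustment of the population DCW. For the unadjusted population value, we prove consistency when $p=o(n^2)$ and asymptotic normality when $p=o(n)$. Both conditions are sharp for Gaussian data.

## 1 Introduction

We prove that the DCW of [Anonymous(2015)] is asymptotically linear however large the dimension is, and we determine when its population value is the right centering. The DCW outlines a data cloud one direction at a time. It standardizes each coordinate by its sample median and median absolute deviation (MAD), keeps the points in a tube around the direction, weights their projections, and reports a quantile.

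Theorems 3.1 and 3.2 of [Anonymous(2015)] state consistency and a Bahadur representation with remainder $o_P(1)$, for a fixed law in a fixed dimension. The linear term there is the score of the final quantile step alone. It thus describes the DCW with the center, scale and direction weight treated as known. The algorithm estimates all three, and is intended for problems with $p$ much larger than $n$.

We improve on these theorems in two ways. First, we account for every estimated quantity and bound the remainder by $O_P(n^{-1/4})$, with constants free of $p$. This is the order of the remainder for a single univariate quantile. Second, we show that standardization creates a bias of order at most $\sqrt p/n$, and that this order is attained. The price is a set of smoothness, moment and dependence conditions on the features.

Section 2 fixes notation and discusses earlier work. The main results are in Section 3, and Section 4 shows that their growth conditions are sharp. Section 5 lists some limitations. Complete proofs are in the supplementary material.

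## 2 The projection quantile

Let $p\ge2$ and fix $\mathbf u\in\mathbb R^p$ with $0<\|\mathbf u\|<1$. Put $\mathbf e=\mathbf u/\|\mathbf u\|$, $\alpha=(1+\|\mathbf u\|)/2$ and $\Pi=I-\mathbf e\mathbf e^\top$. We write $\|U\|_r$ for the $L^r$ norm and $[U]_0=U-\mathbb EU$. Quantiles are left-continuous inverses of distribution functions, so a sample median is the $\lceil n/2\rceil$-th order statistic.

Let $X_1,\dots,X_n$ be an i.i.d. sample and $X_0$ a further independent copy. Let $Z_i$ be $X_i$ standardized by the population medians and MADs. Write $Z=Z_0$ and $\mathbb P_ng=n^{-1}\sum_{i=1}^ng(Z_i)$. If $\mu_j,\sigma_j$ are the median and MAD of $Z_{1j},\dots,Z_{nj}$, the standardized data are $\hat Z_{ij}=(Z_{ij}-\mu_j)/\sigma_j$. Set

$$W=(T,R)=(\langle\mathbf e,Z\rangle,\|\Pi Z\|),\qquad \hat W_i=(\hat T_i,\hat R_i)=(\langle\mathbf e,\hat Z_i\rangle,\|\Pi\hat Z_i\|).\tag{1}$$

The projection quantile of [Mukhopadhyay and Chatterjee(2011)] is $\mathbf e$ times the $\alpha$-quantile of $T$. With known standardization it is a univariate quantile, covered by [Bahadur(1966), Kiefer(1967), Ghosh(1971)]. Representations uniform in the direction were obtained by [Ahidar-Coutrix and Berthet(2016)]. More recently, [Ahidar-Coutrix(2026)] gave exact constants, and a finite-sample bound with leading term $p^{3/4}(\log n)^{1/2}n^{-1/4}$. Those results concern unweighted projections. Ours are for a fixed direction, and the difficulty lies in the weights and the $2p$ estimated parameters.

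Statistics with a fixed number of estimated parameters are treated by [Randles(1982)]. Residual empirical processes with many parameters are studied by [Mammen(1996), Chen and Lockhart(2001)], with far fewer parameters than observations. Bias from coordinatewise scaling is familiar in high-dimensional sign tests [Feng et al.(2016)].

The closest method is the stability argument of [Chen et al.(2022)]. It requires that replacing one observation change the estimating function by $o(n^{-1/2})$ in $L^2$, and they show that order exactly $n^{-1/2}$ does not suffice in general. An indicator whose boundary moves by $1/n$ falls on this borderline. We use their double centering identity, but replace the subsequent Cauchy–Schwarz step by the fact that two independent points are rarely both near the boundary.

## 3 The data cloud wrapper

The tuning parameters are $a,b\ge0$, a radius $\epsilon\in(0,\infty]$ and an integer $k$. Put $\kappa=(k-1)/n$. For any random pair $W^\sharp=(T^\sharp,R^\sharp)$ with $R^\sharp\ge0$, let $\xi$ be the $\alpha$-quantile of $T^\sharp$, and define

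$$d=\|W^\sharp-(\xi,0)\|,\qquad \bar d=\max_t\{\kappa t-\mathbb E(t-d)_+\},\qquad Y=T^\sharp\exp(-bR^\sharp/\|W^\sharp\|),$$

with $Y=0$ at the origin. The maximum is attained at the $\kappa$-quantile $\tau$ of $d$. Let $y$ be the $\alpha$-quantile of $Y$ given $R^\sharp\le\epsilon$, and set

$$q(W^\sharp)=\exp(-a\bar d)\,y,\qquad \rho(W^\sharp)=\exp(-a\bar d)(1+|y|).\tag{2}$$

The population DCW is $q^*\mathbf e$, where $q^*=q(W)$. The sample DCW is $\hat q\,\mathbf e$, where $\hat q$ is computed from the empirical law of the $\hat W_i$, and $\hat q=0$ if the tube is empty. For that law, $\bar d$ is $n^{-1}$ times the sum of the $k-1$ smallest distances, which is the $k$-mean distance of [Anonymous(2015)]. Since $\exp(-a\bar d)$ is very small in high dimensions, we measure errors in units of $\rho$.

We also need the *matched pair*

$$W^\circ=(T+\beta,\lambda R),\qquad \beta=\mathbb E\hat T_1-\mathbb ET,\qquad \lambda^2=\mathbb E\hat R_1^2/\mathbb ER^2.\tag{3}$$

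Throughout, we assume that $a,b\le L$, that $\alpha,\kappa\in[1/L,1-1/L]$, and that the following hold for constants $L$ and $(L_r)_{r\ge1}$.

**(A1)** $\mathbb E\prod_jg_j(Z_{0j})\le\prod_j\|g_j(Z_{0j})\|_L$ for all measurable $g_j\ge0$.

**(A2)** The density $f_j$ of $Z_{0j}$ is $L$-Lipschitz and bounded by $L$. Also $f_j(0)\ge1/L$ and $f_j(1)+f_j(-1)\ge1/L$.

**(A3)** $Z$ has a $C^1$ density $f$, with score $S=\nabla f(Z)/f(Z)$. For every $r$, every $j$ and every unit vector $v$, the variables $Z_{0j}$, $\langle v,S\rangle$ and $p^{-1/2}(p+\langle Z,S\rangle)$ have $L^r$ norm at most $L_r$.

In fixed dimension, (A1) is just Hölder's inequality with $L\ge p$. The conditions hold uniformly in $p$ for independent blocks of bounded size that satisfy them with common constants, by the Hölder and Rosenthal inequalities. They also hold for Gaussian laws whose correlation matrices have eigenvalues bounded away from $0$ and $\infty$. In that case (A1) holds for any $L$ at least the largest eigenvalue, by Theorem 1(i) of [Chen et al.(2015)].

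Let $f_T$ be the density of $T^\sharp$, and let $F(v)=\mathbb P(Y\le v,R^\sharp\le\epsilon)$. We call $W^\sharp$ *regular* if $\mathbb P(R^\sharp\le\epsilon)$, $F'(y)$, $f_T(\xi)$ and the density of $d$ at $\tau$ are all at least $1/L$. This asks for positive curvature at each of the three quantiles the algorithm computes.

Below, $c,C,n_0$ depend only on $L$ and $(L_r)$.

**Theorem 3.1** *Suppose $W$ is regular, $n\ge n_0$ and $p\le cn^2$. With probability at least $1-Cn^{-2}$,*
$$|\hat q-q^*|\le C\rho(W)\,(n^{-3/7}+\sqrt p/n).$$
*In particular, $(\hat q-q^*)/\rho(W)\to0$ almost surely if $p=o(n^2)$.*

The influence functions of the $j$-th median and MAD are

$$\phi_j(z)=\frac{\frac12-\mathbb I\{z\le0\}}{f_j(0)},\qquad \chi_j(z)=\frac{\frac12-\mathbb I\{|z|\le1\}-(f_j(1)-f_j(-1))\phi_j(z)}{f_j(1)+f_j(-1)}.$$

With $\vartheta=\mathbb E[\mathbb I\{d\le\tau\}(T^\sharp-\xi)/d]$, define $\psi$ by

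$$(1+|y|)\psi(Z)=\frac{\mathbb I\{R^\sharp\le\epsilon\}(\alpha-\mathbb I\{Y\le y\})}{F'(y)}+ay\left\{[(\tau-d)_+]_0+\vartheta\,\frac{\alpha-\mathbb I\{T^\sharp\le\xi\}}{f_T(\xi)}\right\}+\Lambda(Z).\tag{4}$$

Here $\Lambda(Z)$ is the linear combination of the $\phi_j(Z_{0j})$ and $\chi_j(Z_{0j})$ given in (18).

**Theorem 3.2** *Consider either of the cases*

1. *$W^\sharp=W^\circ$ and $\delta=n^{-1/4}$;*
2. *$W^\sharp=W$ and $\delta=n^{-1/4}+\sqrt{p/n}$.*

*Suppose $W^\sharp$ is regular and $n\ge n_0$. Then $\mathbb E\psi(Z)=0$, $\|\psi(Z)\|_4\le C$, and for every $p\ge2$ and $0<t\le1$,*
$$\mathbb P\left(\left|\sqrt n\,\frac{\hat q-q(W^\sharp)}{\rho(W^\sharp)}-\frac1{\sqrt n}\sum_{i=1}^n\psi(Z_i)\right|>t\right)\le\frac{C\delta}t.$$
*Consequently, if $\operatorname{Var}\psi(Z)\to v$, the normalized error converges in law to $N(0,v)$. This holds for every sequence $p=p_n$ in case 1, and for $p=o(n)$ in case 2.*

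Up to normalization, the first term of (4) is the linear term of [Anonymous(2015)]. The second comes from the direction weight, and the third from standardization. The first term alone does not suffice even in fixed dimension. For example, take $a=b=0$, $\epsilon=\infty$ and $\mathbf e$ the first coordinate vector. Then $\Lambda=-\phi_1-\xi\chi_1$. As $\alpha\downarrow1/2$, the variance of (4) tends to zero, while that of its first term tends to $1/(4f_1(0)^2)$.

## 4 Data cloud wrapper example: Gaussian data

Let $\Phi,\varphi$ be the standard normal distribution function and density, and put
$$s=\Phi^{-1}(3/4),\qquad c_*=\frac{3-s^2}{16s^2\varphi(s)^2}+\frac{\sqrt{2\pi}}s-4\approx3.18.$$

**Theorem 4.1** *Let $X_0\sim N(0,I_p)$. Fix $a>0$, $b\ge0$ and $\alpha$, let $\kappa\to\kappa_0\in(0,1)$, and let $\epsilon\ge2\sqrt p$. Suppose $n\to\infty$ through odd values with $\liminf p/n>0$. Then $W$ and $W^\circ$ are eventually regular, and*
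$$\sqrt n\log\frac{\hat q}{q^*}=\mathcal N_n-\left(\frac{a\kappa_0c_*}{2s}+o(1)\right)\sqrt{\frac pn}+o_P(1),\tag{5}$$
*where $\mathcal N_n$ is centered and asymptotically normal, with variance bounded away from $0$ and $\infty$.*

If $p/n$ has a finite positive limit, the limiting mean in (5) is not zero. If $p/n^2\to g>0$, then $\hat q/q^*$ tends in probability to $\exp(-a\kappa_0c_*\sqrt g/(2s))<1$. Hence neither $p=o(n)$ nor $p=o(n^2)$ can be relaxed, and the adjusted centering in case 1 is needed.

## 5 Conclusions and future directions

The fluctuations of the DCW obey a Bahadur representation in every dimension. The bias caused by standardization is captured by the two numbers $\beta$ and $\lambda$. Estimating them well enough to make inference on $q^*$ when $p\gg n$ is a natural next problem.

Our results give joint limits for finitely many directions, but they are not uniform over the sphere. Condition (A1) excludes strong common factors, and regularity excludes tubes of vanishing probability. Only finitely many moments in (A3) are used, and we have not tried to minimize their number.

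## References

[Ahidar-Coutrix(2026)] A. Ahidar-Coutrix. Bahadur–Kiefer theory for the sliced quantile process. arXiv:2612.23403, 2026.

[Ahidar-Coutrix and Berthet(2016)] A. Ahidar-Coutrix and P. Berthet. Convergence of multivariate quantile surfaces. arXiv:1607.02604, 2016.

[Anonymous(2015)] Anonymous. Data geometric supervised learning. Manuscript submitted to AISTATS 2015.

[Bahadur(1966)] R. R. Bahadur. A note on quantiles in large samples. *Ann. Math. Statist.*, 37:577–580, 1966.

[Chen and Lockhart(2001)] G. Chen and R. Lockhart. Weak convergence of the empirical process of residuals in linear models with many parameters. *Ann. Statist.*, 29:748–762, 2001.

[Chen et al.(2015)] W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 280:643–689, 2015.

[Chen et al.(2022)] Q. Chen, V. Syrgkanis and M. Austern. Debiased machine learning without sample-splitting for stable estimators. arXiv:2206.01825, 2022.

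[Ehm(1991)] W. Ehm. Binomial approximation to the Poisson binomial distribution. *Statist. Probab. Lett.*, 11:7–16, 1991.

[Feng et al.(2016)] L. Feng, C. Zou and Z. Wang. Multivariate-sign-based high-dimensional tests for the two-sample location problem. *J. Amer. Statist. Assoc.*, 111:721–735, 2016.

[Fuk and Nagaev(1971)] D. Fuk and S. Nagaev. Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, 16:643–660, 1971.

[Ghosh(1971)] J. K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.*, 42:1957–1961, 1971.

[Hayes(2014)] K. Hayes. Finite-sample bias-correction factors for the median absolute deviation. *Comm. Statist. Simulation Comput.*, 43:2205–2212, 2014.

[Kiefer(1967)] J. Kiefer. On Bahadur's representation of sample quantiles. *Ann. Math. Statist.*, 38:1323–1342, 1967.

[Mammen(1996)] E. Mammen. Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, 24:307–335, 1996.

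[Mazumder and Serfling(2009)] S. Mazumder and R. Serfling. Bahadur representations for the median absolute deviation and its modifications. *Statist. Probab. Lett.*, 79:1774–1783, 2009.

[Mukhopadhyay and Chatterjee(2011)] N. Mukhopadhyay and S. Chatterjee. High dimensional data analysis using multivariate generalized spatial quantiles. *J. Mult. Anal.*, 102:768–780, 2011.

[Randles(1982)] R. Randles. On the asymptotic normality of statistics with estimated parameters. *Ann. Statist.*, 10:462–474, 1982.

## Supplementary material

Write $U\prec\theta$ if, for every $r$, $\|U\|_r\le C_r\theta$ for all $n\ge n_r$. Here $C_r,n_r$ depend only on $r$ and the constants in the assumptions. Such bounds multiply, by Hölder's inequality. An event is *negligible* if its probability is at most $C_rn^{-r}$ for every $r$.

Put $h=n^{-3/7}$. Then $h^{7/4}=n^{-3/4}$, and $U\prec n^{-1/2}$ implies $|U|\le h$ outside a negligible event. We take $n$ large throughout, and write $\omega=\Pi Z/R$.

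### A.1 Sums over coordinates

Adjoin further independent copies $Z_1',\dots,Z_n'$ of $Z$. A random vector $M\in\mathbb R^p$ is *columnwise* if $M_j$ depends only on the $j$-th coordinates of the $Z_i$ and $Z_i'$.

**Lemma A.1** *If $M$ is columnwise and $r\ge2$, then $\|\sum_j[M_j]_0\|_r\le C_r(\sum_j\|M_j\|_r^2)^{1/2}$. If $M,M'$ are columnwise with $M_j\prec\theta$ and $M'_j\prec\theta'$, then*
$$\|M\|\prec\sqrt p\,\theta,\qquad[\langle\mathbf e,M\rangle]_0\prec\theta,\qquad[\langle M,\Pi M'\rangle]_0\prec\sqrt p\,\theta\theta'.\tag{6}$$

*Proof.* Integrating one row at a time extends (A1) to functions of whole columns. We then truncate as in [Fuk and Nagaev(1971)].

Assume $\mathbb EM_j=0$ and $\sum\|M_j\|_r^2\le1$. For $t,w>0$,
$$\mathbb E\exp(t\min(M_j,w))\le\exp\{\mathbb EM_j^2\,(\exp(tw)-1)/w^2\}.$$
Apply (A1) to $\exp(t\min(M_j,w)/L)$, with $w=x/(Lr)$ and $t=w^{-1}\log(1+xw)$. Markov's inequality gives
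$$\mathbb P\Big(\sum M_j>x\Big)\le\sum\mathbb P\big(M_j>x/(Lr)\big)+\exp(r)\,\big(1+x^2/(Lr)\big)^{-r}.$$
Do the same for $-M$ and integrate against $rx^{r-1}$. This proves the first claim.

The first two bounds in (6) follow from Minkowski's inequality and that claim. For the third, write $\langle M,\Pi M'\rangle=\sum M_jM_j'-\langle\mathbf e,M\rangle\langle\mathbf e,M'\rangle$. The first claim handles the sum. The two factors in the product have means $O(\sqrt p\,\theta)$ and $O(\sqrt p\,\theta')$, and centered parts $\prec\theta$ and $\prec\theta'$. ∎

### A.2 The median and the MAD

We drop the index $j$. Part (b) below is a moment version of the representations in [Bahadur(1966), Mazumder and Serfling(2009)].

**Lemma A.2**

*(a) $\mu$, $\sigma-1$ and $1/\sigma-1$ are $\prec n^{-1/2}$.*

*(b) $\mu-\mathbb P_n\phi$ and $\sigma-1-\mathbb P_n\chi$ are $\prec n^{-3/4}$.*

*(c) Replacing one observation by an independent copy changes $\mu$ and $\sigma$ by $\prec n^{-4/5}$.*

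*(d) $|\mathbb E\mu|+|\mathbb E\sigma-1|\le C/n$.*

*Proof.* Let $z_1,\dots,z_n$ be the column, with distribution function $\Psi$ and empirical distribution function $\Psi_n$.

(a) Let $\sigma_0$ be the median of the $|z_i|$, so $|\sigma-\sigma_0|\le|\mu|$. By (A2) and Hoeffding's inequality, $\mathbb P(|\mu|+|\sigma_0-1|>t)\le4\exp(-cnt^2)$ for $t\le c$. On the remaining exponentially unlikely event, polynomial moment bounds suffice. We have $|\mu|,\sigma\le2\max|z_i|\prec n$. For fixed $m$ and $n\ge2m+2$, the event $\sigma\le t$ puts $m$ observations within $t$ of another one. Its probability is at most $n^{m+1}(2Lt)^m$, so $1/\sigma\prec n^2$.

(b) Let $\nu=\Psi_n-\Psi$. For fixed $x$ and $t\ge n^{-1/2}$,
$$\sup_{|w|\le t}|\nu(x+w)-\nu(x)|\prec\sqrt{t/n}.$$
Indeed, the number $N$ of points in $[x-t,x+t]$ satisfies $N\prec nt$ and $[N]_0\prec\sqrt{nt}$, and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality applies conditionally on $N$.

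For any random $\Delta\prec n^{-1/2}$, split according to the dyadic size of $\sqrt n|\Delta|$ and use Cauchy–Schwarz. This gives $\nu(x+\Delta)-\nu(x)\prec n^{-3/4}$. Now both $\Psi_n(\mu)$ and $\Psi_n(\mu+\sigma)-\Psi_n(\mu-\sigma)$ equal $1/2+O(1/n)$. Expanding $\Psi$ at $0$ and $\pm1$ proves (b).

(c) The densities of $z_i$ near $0$, and near at least one of $\pm1$, are bounded below. Outside a negligible event, every interval of length $n^{-4/5}$ in these neighborhoods contains an observation. A replacement moves the median by at most one rank. It also moves the median of the deviations from the old center by at most one rank. Changing the center then alters the MAD by at most the change in $\mu$. On the negligible event use the bounds $|\mu|,\sigma\prec n$.

(d) Put $m=\lceil n/2\rceil$ and $\Delta=z_{(m)}-z_{(m-1)}$. Since $\mathbb E\Psi(z_{(i)})=i/(n+1)$, (A2) and (a) give $\mathbb E\mu=O(1/n)$ and $\mathbb E\Delta=O(1/n)$.

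Add an independent $z_0$, and let $\mu'$ be the $m$-th smallest of all $n+1$ points. Then $|\mu'-\mu|\le\Delta$. The numbers $|z_i-\mu'|$ are exchangeable and almost surely distinct, so $|z_0-\mu'|$ has rank at most $m$ with probability $m/(n+1)$. This event lies between the two events $\{|z_0-\mu|<\sigma\mp2\Delta\}$. Hence
$$\mathbb E[\Psi(\mu+\sigma)-\Psi(\mu-\sigma)]=1/2+O(1/n).$$
A Taylor expansion finishes the proof. ∎

### A.3 Densities

The map $(t,r)\mapsto t\exp(-br/\sqrt{t^2+r^2})$ is positively homogeneous of degree one and smooth away from the origin. For $r\ge0$ its $t$-derivative lies in $[\exp(-b),1+b]$. Let $\gamma(\cdot,r)$ be its inverse in $t$, so that $\{Y\le v\}=\{T^\sharp\le\gamma(v,R^\sharp)\}$. By homogeneity and the implicit function theorem, $\nabla\gamma=(\gamma_1,\gamma_2)$ is bounded and $\|\nabla^2\gamma\|\le C/r$. Hence
$$\|\nabla\gamma(v',r')-\nabla\gamma(v,r)\|\le C\min\{1,\|(v'-v,r'-r)\|/r\}.\tag{7}$$

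**Lemma A.3**

*(a) $\mathbb ER^2\ge cp$, $R-\|R\|_2\prec1$, and $\mathbb P(R\le t\sqrt p)\le Ct^{3/4}$. Consequently*
$$\mathbb E\min(1,t\sqrt p/R)\le Ct^{3/4},\qquad\|\min(1,t\sqrt p/R)\|_{3/2}\le Ct^{1/2}.\tag{8}$$

*(b) Let $W^\sharp=(T+\beta^\sharp,\lambda^\sharp R)$, with $\lambda^\sharp\in[1/2,2]$. Then $f_T$ and $F'$ are bounded and $\frac12$-Hölder, with constant $C$. For fixed $c>0$, so are the densities of $R^\sharp$ and $d$ on $[c\sqrt p,\infty)$.*

*Proof.* Suppose $V$ has, given $\Omega$, a $C^1$ density $g$ on $\mathbb R$ with score $S_V=(g'/g)(V)\prec1$. Then
$$g(v)=\mathbb E[S_V\mathbb I\{V\le v\}\mid\Omega].\tag{9}$$
So the marginal density of $V$ is bounded, and then $\frac12$-Hölder by Cauchy–Schwarz.

Put $\xi_0=\xi-\beta^\sharp$. We have $T\prec\sqrt p$ and hence $|\xi_0|\le C\sqrt p$. By (A3), the preceding remark applies in three cases.

| $V$ | $\Omega$ | $S_V$ |
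|---|---|---|
| $\langle v,Z\rangle$, $v$ a unit vector | projection of $Z$ on $v^\perp$ | $\langle v,S\rangle$ |
| $\sqrt p\log R$ | $(T,\omega)$ | $p^{-1/2}(p-1+\langle Z-T\mathbf e,S\rangle)$ |
| $\sqrt p\log d$ | direction of $Z-\xi_0\mathbf e$ | $p^{-1/2}(p+\langle Z-\xi_0\mathbf e,S\rangle)$ |

(a) Every unit projection has a bounded density. This gives $\mathbb P(R\le t)\le Ct$ and, on summing over a basis of $\mathbf e^\perp$, $\mathbb ER^2\ge cp$. By (6), $[R^2]_0\prec\sqrt p$. Thus $R-\|R\|_2\prec1$ and $\mathbb P(R\le c\sqrt p)\le C_rp^{-r}$. For $t\le c$ we obtain
$$\mathbb P(R\le t\sqrt p)\le(Ct\sqrt p)^{3/4}(Cp^{-3/2})^{1/4}\le Ct^{3/4}.$$
The bound is trivial for $t>c$, and integration gives (8).

(b) The table covers $T^\sharp$, and covers $R^\sharp$ and $d$ after a change of variables. Conditioning on $\Pi Z$ and using (9) gives
$$F'(v)=\mathbb E\big[\langle\mathbf e,S\rangle\,\gamma_1(v,R^\sharp)\,\mathbb I\{Y\le v,R^\sharp\le\epsilon\}\big].$$
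This is bounded. Hölder's inequality with (7) and (8) then gives $|F'(v)-F'(v')|\le C|v-v'|^{1/2}$. ∎

For a regular pair it follows that $\epsilon,\tau\ge c\sqrt p$, and that the three densities are at least $c$ within distance $c$ of their quantiles. We also put $\zeta=\min(1,\sqrt{p/n}/R)$. By (8), $\|U\zeta\|_{5/4}\le Cn^{-3/4}$ whenever $U\prec n^{-1/2}$.

### A.4 The effect of standardization

Let $A=\operatorname{diag}(1/\sigma_j-1)$ and $\mathbf w=(-\mu_j/\sigma_j)_j$. Then $\tilde Z=Z+AZ+\mathbf w$ is the fresh point standardized by the sample. Put
$$H(z,x)=-\big(\phi_j(x_j)+z_j\chi_j(x_j)\big)_j,\qquad\bar H=\frac1n\sum_{l=1}^nH(Z,Z_l),\qquad\bar A=-\operatorname{diag}(\mathbb P_n\chi_j).$$

Call a columnwise $M$ *admissible* if there is an $i\ge0$ with $M_j-Z_{ij}\prec n^{-1/2}$ for all $j$. For such $M$, put $R_M=\|\Pi M\|$ and
$$\mathcal W(M)=\big([\langle\mathbf e,M\rangle]_0+\mathbb E\hat T_1,\ \lambda_MR_M\big),\qquad\lambda_M=\|\hat R_1\|_2/\|R_M\|_2.$$
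Thus $\mathcal W(\hat Z_i)=\hat W_i$ and $\mathcal W(Z)=W^\circ$. Write $\tilde W=(\tilde T,\tilde R)=\mathcal W(\tilde Z)$ and $\tilde\lambda=\lambda_{\tilde Z}$. Part (b) of the next lemma is what removes the dimension.

**Lemma A.4**

*(a) $|\beta|\le C\sqrt p/n$ and $|\lambda-1|+|\tilde\lambda-1|\le C/n$.*

*(b) If $M,M'$ are admissible and $M_j-M_j'\prec\theta$, then $\mathcal W(M)-\mathcal W(M')\prec\theta$.*

*(c) $\langle v,H(Z,Z_1)\rangle\prec1$ for $v\in\{\mathbf e,\omega\}$, and*
$$\big\|\tilde W-W^\circ-(\langle\mathbf e,\bar H\rangle,\langle\omega,\bar H\rangle)\big\|_{5/4}\le Cn^{-3/4}.$$

*Proof.* (a) The averages $n^{-1}\sum_i\hat Z_{ij}$ and $n^{-1}\sum_i\hat Z_{ij}\hat Z_{il}$ are fixed polynomials in sample moments and in $\mu_j,\mu_l,1/\sigma_j,1/\sigma_l$. By Lemma A.2, each argument differs from its population value by a term $\prec n^{-1/2}$ with mean $O(1/n)$. So all first and second moments of $\hat Z_1$ and $Z$ agree up to $O(1/n)$. The same holds for $\tilde Z$, with population moments in place of sample moments. Now use $\sum_j|\mathbf e_j|\le\sqrt p$, $\sum_{j,l}|\Pi_{jl}|\le2p$ and $\mathbb ER^2\ge cp$.

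(b) The first component is covered by (6). By the triangle inequality, $\|R_M\|_2\ge c\sqrt p$, $\lambda_M=1+O(n^{-1/2})$ and $|\lambda_M-\lambda_{M'}|\le C\theta$. By (6), $\mathbb P(R_M<c\sqrt p)\le C_rp^{-r}$ for a smaller $c$. Splitting on this event shows that, for any random variable $U$,
$$U\prec\sqrt p\,\theta\quad\text{and}\quad UR_M\prec\sqrt p\,\theta\quad\Longrightarrow\quad U\prec\theta.\tag{10}$$

Take $U=\lambda_MR_M-\lambda_{M'}R_{M'}$. The first hypothesis follows from the triangle inequality. For the second, $\lambda_M^2R_M^2-\lambda_{M'}^2R_{M'}^2$ has mean zero, so
$$\lambda_M^2R_M^2-\lambda_{M'}^2R_{M'}^2=\lambda_M^2\,[\langle M-M',\Pi(M+M')\rangle]_0+(\lambda_M^2-\lambda_{M'}^2)[R_{M'}^2]_0.\tag{11}$$
This is $\prec\sqrt p\,\theta$ by (6), and its absolute value is at least $\lambda_MR_M|U|$.

(c) Given $Z$, the vectors $H(Z,Z_1)$ and $\bar H$ have mean zero. Hence (6) and (10) give the first claim, and also $\langle\omega,\bar H\rangle\prec n^{-1/2}$.

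By (b) and Lemma A.2(b), we may replace $\tilde Z$ by $M=Z+\bar H$. The first component of the expansion is then exact. Since $\mathbb ER_M^2-\mathbb ER^2=\mathbb E\|\Pi\bar H\|^2=O(p/n)$, we have $\lambda_M=1+O(1/n)$.

Apply (11) with $M'=Z$, so that $U=\lambda_MR_M-\lambda R\prec n^{-1/2}$. Up to terms $\prec\sqrt p/n$, its left side is $2RU$ and its right side is $2R\langle\omega,\bar H\rangle$. So $U-\langle\omega,\bar H\rangle$ is $\prec n^{-1/2}$, and its product with $R$ is $\prec\sqrt p/n$. Therefore $(U-\langle\omega,\bar H\rangle)/\zeta\prec n^{-1/2}$, which proves the claim. ∎

### A.5 The estimating equation

Let $W^\sharp$ be as in Theorem 3.2, and put $\eta=\delta/\sqrt n$. In case 2 we may assume $p\le n$, since the probability bound is otherwise trivial. Since $W^\circ-W\prec\sqrt p/n$, Lemma A.4 gives in both cases
$$\tilde W-W^\sharp\prec n^{-1/2},\qquad\big\|\tilde W-W^\sharp-(\langle\mathbf e,\bar H\rangle,\langle\omega,\bar H\rangle)\big\|_{5/4}\le C\eta.\tag{12}$$
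Define $G(Z)=\mathbb I\{R^\sharp\le\epsilon\}(\mathbb I\{Y\le y\}-\alpha)$ and
$$\Gamma_n(v)=\frac1n\sum_i\mathbb I\{\hat R_i\le\epsilon\}\big(\mathbb I\{\hat T_i\le\gamma(v,\hat R_i)\}-\alpha\big).$$

**Proposition A.5** *There is a linear combination $\Lambda_Y$ of the $\phi_j$ and $\chi_j$, with $\Lambda_Y(Z)\prec1$, that has the following property. Let $\tilde y=y+t+\mathbb P_n\psi_0$, where $|t|\le n^{-1/2}$, $\mathbb E\psi_0(Z)=0$ and $\psi_0(Z)\prec1$. Then*
$$\mathbb E\big|\Gamma_n(\tilde y)-\mathbb P_n(G+\Lambda_Y)-F'(y)(\tilde y-y)\big|\le C\eta.$$

*Proof.* **Step 1: coordinates at the boundary.** Put
$$V_1=T^\sharp-\gamma(y,R^\sharp),\quad V_2=R^\sharp-\epsilon,\qquad\tilde V_1=\tilde T-\gamma(\tilde y,\tilde R),\quad\tilde V_2=\tilde R-\epsilon.$$
Let $I_m=\mathbb I\{V_m\le0\}$, $\tilde I_m=\mathbb I\{\tilde V_m\le0\}$ and $D_m=\tilde V_m-V_m$. If $\epsilon=\infty$, set $I_2=\tilde I_2=1$ and omit all other objects with index 2.

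With $\Omega_1=\Pi Z$ and $\Omega_2=(T,\omega)$, each pair $(V_m,\Omega_m)$ determines $Z$. Let $\partial$ denote the derivative in $V_m$, with $\Omega_m$ and the sample $\mathcal D=(Z_1,\dots,Z_n)$ held fixed. It moves $Z$ with velocity $\mathbf e$ for $m=1$, and $\omega/\lambda^\sharp$ for $m=2$.

Let $J=[-c,c]$, with $c$ so small that $V_2\in J$ implies $R^\sharp\ge\epsilon/2$. Let $g_m$ and $S_m$ be the conditional density and score of $V_m$ given $\Omega_m$. The table in A.3 and a change of variables give $\mathbb I\{V_m\in J\}S_m\prec1$. For any $\Xi(V_m,\Omega_m,\mathcal D)$ that is Lipschitz in its first argument on $J$, the fundamental theorem of calculus gives
$$\sup_Jg_m|\Xi|\le C\,\mathbb E\big[\mathbb I\{V_m\in J\}\big(|\partial\Xi|+|\Xi|(1+|S_m|)\big)\,\big|\,\Omega_m,\mathcal D\big].\tag{13}$$
In particular, $\sup_Jg_m\prec1$.

Set $\nu_1=\mathbf e-\gamma_2(y,R^\sharp)\omega$ and $\nu_2=\omega$. The linear approximations to $D_m$ are
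$$\bar D_1=\langle\nu_1,\bar H\rangle-\gamma_1(y,R^\sharp)(\tilde y-y),\qquad\bar D_2=\langle\nu_2,\bar H\rangle.$$
With $B_m=\sup_J|\partial D_m|$, we claim that
$$D_m,B_m\prec n^{-1/2},\qquad\|D_m-\bar D_m\|_{5/4}+\mathbb E\big[\mathbb I\{V_m\in J\}|\partial D_m-\partial\bar D_m|\big]\le C\eta.\tag{14}$$

The bounds not involving derivatives follow from (12) and (7). The Taylor error in $\gamma$ is at most $U\zeta$ with $U\prec n^{-1/2}$.

For the derivatives, let $\tilde\omega=\Pi\tilde Z/\|\Pi\tilde Z\|$. Almost everywhere,
$$\partial D_1=\langle\mathbf e-\tilde\lambda\gamma_2(\tilde y,\tilde R)\tilde\omega,A\mathbf e\rangle,\qquad\partial\bar D_1=\langle\nu_1,\bar A\mathbf e\rangle,$$
$$\partial D_2=\frac{\tilde\lambda}{\lambda^\sharp}\Big(1-\tfrac12\|\tilde\omega-\omega\|^2+\langle\tilde\omega,A\omega\rangle\Big)-1,\qquad\partial\bar D_2=\frac{\langle\omega,\bar A\omega\rangle}{\lambda^\sharp}.$$
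For a unit vector $v$ independent of $\mathcal D$, Lemma A.2 and Minkowski's inequality give $\|Av\|\prec n^{-1/2}$ and $\|(A-\bar A)v\|\prec n^{-3/4}$. Also $\|\tilde\omega-\omega\|\le2\min(1,\|AZ+\mathbf w\|/R)$.

For $m=1$, both $\|\tilde\omega-\omega\|$ and $|\gamma_2(\tilde y,\tilde R)-\gamma_2(y,R^\sharp)|$ are therefore at most $U\zeta$ with $U\prec1$. For $m=2$, uniformly on $J$,
$$\|\tilde\omega-\omega\|\le2\|A\omega\|+C(|T|\,\|A\mathbf e\|+\|\mathbf w\|)/\sqrt p\prec n^{-1/2}.$$
Together with Lemma A.4(a), these estimates prove (14).

**Step 2: the drift.** Fix $m$ and drop it from the notation. A superscript $0$ denotes evaluation at $V=0$. Let $\check D=D^0\mathbb I\{|D^0|\le2h\}$, which depends only on $(\Omega,\mathcal D)$.

Outside a negligible event, $|D|,B\le h$. If then $|V|>2h$, we have $\tilde I=I=\mathbb I\{V+\check D\le0\}$. If $|V|\le2h$, we have $|D-D^0|\le2h^2$ and $\check D=D^0$. Thus $\tilde I=\mathbb I\{V+\check D\le0\}$ unless $|V+\check D|\le2h^2$, which has probability $O(h^2)$.

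Next, $\mathbb E[\mathbb I\{V+\check D\le0\}-I\mid\Omega,\mathcal D]=\int_0^{-\check D}g$. Its $L^1$ distance from $-g(0)\check D$ is at most
$$2h\,\mathbb E\big[|S_m|\mathbb I\{|V|\le2h\}\big]\le Ch^{7/4}.$$
By (13) and (14), $\mathbb E[g(0)|D^0|^r]\le C_rn^{-r/2}$ for every $r\ge1$, and $\mathbb E[g(0)|D^0-\bar D^0|]\le C\eta$. The first of these, with $r$ large, lets us replace $\check D$ by $D^0$. We conclude that
$$\mathbb E|\tilde I-I|\le Cn^{-1/2},\qquad\mathbb E\big|\mathbb E[\tilde I-I\mid\Omega,\mathcal D]+g(0)\bar D^0\big|\le C\eta.$$

Now put $\tilde G_{\mathcal D}(Z)=\tilde I_2(\tilde I_1-\alpha)$, $c_1=I_2$ and $c_2=\mathbb I\{T^\sharp\le\gamma(y,\epsilon)\}-\alpha$. Each $c_m$ is a function of $\Omega_m$. When $|D_1|,|D_2|\le h$,
$$\tilde G_{\mathcal D}-G=c_1(\tilde I_1-I_1)+c_2(\tilde I_2-I_2),$$
unless both $|V_1|\le Ch$ and $|V_2|\le h$. This exception has probability at most $Ch\,\mathbb E[\mathbb I\{|V_2|\le h\}\sup_Jg_1]\le Ch^{7/4}$.

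Define
$$\Lambda_Y(x)=-\sum_m\mathbb E\big[c_m\,g_m(0)\,\langle\nu_m,H(Z,x)\rangle^0\big].\tag{15}$$
Since the $\chi_j$ are uniformly bounded, $|\partial\langle\nu_m,H(Z,x)\rangle|\le C$. So (13) and Lemma A.4(c) give $\Lambda_Y(Z_1)\prec1$. Also $\mathbb E[c_1g_1(0)\gamma_1(y,R^\sharp)]=F'(y)$. Writing $P$ for integration over $Z$ alone, we have shown that
$$\mathbb E\big|P(\tilde G_{\mathcal D}-G)-\mathbb P_n\Lambda_Y-F'(y)(\tilde y-y)\big|\le C\eta.\tag{16}$$

**Step 3: reuse of the sample.** Put $\ell=n^{-3/4}$, $N_{\mathcal D}(Z)=\mathbb I\{\min_m|\tilde V_m|\le\ell\}$ and $\pi_{\mathcal D}=PN_{\mathcal D}$. Suppose $|D_m|\le h$ and $B_m\le1/2$. Then $|\tilde V_m|\le\ell$ confines $V_m$ to a subinterval of $J$ of length at most $4\ell$, determined by $(\Omega_m,\mathcal D)$. So $\pi_{\mathcal D}$ is at most $C\ell$ plus the conditional probability of a negligible event. Hence $\mathbb E\pi_{\mathcal D}^2\le C\ell^2$.

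Let $\mathcal D^i$ be the sample with $Z_i$ replaced by $Z_i'$, and let $\mathcal D^{12}$ have both $Z_1$ and $Z_2$ replaced. A replacement changes $\tilde y$ by $\prec1/n$. By Lemmas A.2(c) and A.4(b), it changes $\tilde W$ by $\prec n^{-4/5}$ when evaluated at a row independent of both samples. By the same lemmas, $\hat W_i$ differs by $\prec n^{-4/5}$ from $\tilde W$ computed from $\mathcal D^i$ at $Z_i$.

In each comparison, the $\tilde V_m$ move by at most $\ell$ outside a negligible event. The value of $\tilde G$ then changes by at most the indicator $N$ of either version. Therefore
$$\mathbb E\Big|\Gamma_n(\tilde y)-\mathbb P_nG-P(\tilde G_{\mathcal D}-G)-\frac1n\sum_iU_i\Big|\le C\ell,$$
where $U_i=(\tilde G_{\mathcal D^i}-G)(Z_i)-P(\tilde G_{\mathcal D^i}-G)$. Step 2 gives $\mathbb EU_i^2\le Cn^{-1/2}$.

For $i=1,2$, define $U_i'$ like $U_i$, but with $\mathcal D^{12}$. Both $U_i$ and $U_i'$ integrate to zero in $Z_i$. Moreover $U_1'$ does not involve $Z_2$, and $U_2'$ does not involve $Z_1$. This gives the double centering identity used in [Chen et al.(2022)]:
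$$\mathbb EU_1U_2=\mathbb E(U_1-U_1')(U_2-U_2').$$
Now $|U_i-U_i'|\le N_{\mathcal D^{12}}(Z_i)+\pi_{\mathcal D^{12}}$, up to a bounded nonnegative term of mean $O(n^{-2})$. Given $\mathcal D^{12}$, the points $Z_1$ and $Z_2$ are independent. Hence
$$|\mathbb EU_1U_2|\le4\,\mathbb E\pi_{\mathcal D^{12}}^2+Cn^{-2}\le Cn^{-3/2}.$$
It follows that $\|n^{-1}\sum U_i\|_2\le Cn^{-3/4}$. Combining this with (16) completes the proof. ∎

### A.6 Proofs of Theorems 3.1 and 3.2

Write $\hat\xi,\hat d_i,\hat\tau,\bar d_n,\hat y$ for the quantities of Section 3 under the empirical law of the $\hat W_i$. Write $W_i^\sharp,d_i,Y_i$ for the population variables evaluated at $Z_i$.

**First-order bounds.** Let $W^\sharp\in\{W,W^\circ\}$ be regular. By Lemmas A.3(a) and A.4, outside a negligible event $\max_i\|\hat W_i-W_i^\sharp\|\le h'$. Here $h'=h$ for $W^\circ$, and $h'=C(h+\sqrt p/n)$ for $W$. Assume $h'$ is below a small constant. The statements in this part hold outside a negligible event.

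By DKW, the empirical distribution functions of $T_i^\sharp$, $R_i^\sharp$ and $d_i$, and the empirical version of $F$, are within $h$ of their means. Lemma A.3 and regularity then give, in turn,
$$|\hat\xi-\xi|\le Ch',\qquad\max_i|\hat d_i-d_i|\le Ch',\qquad|\hat\tau-\tau|\le Ch'.$$
Replacing $\hat W_i$ by $W_i^\sharp$ changes a summand of $\Gamma_n(v)$ only if $|R_i^\sharp-\epsilon|\le h'$, or if $R_i^\sharp\le\epsilon$ and $|Y_i-v|\le Ch'$. Thus $\sup_v|\Gamma_n(v)-F(v)+F(y)|\le Ch'$, and so $|\hat y-y|\le Ch'$.

The concave function $t\mapsto\kappa t-n^{-1}\sum(t-\hat d_i)_+$ has slope $O(h')$ between $\tau$ and $\hat\tau$. Its value at $\tau$ is therefore $\bar d_n+O(h'^2)$. Linearizing $(\tau-\hat d_i)_+$ at $d_i$ is exact except for a fraction $O(h')$ of the indices, where the error is $O(h')$. Hence
$$\bar d_n-\bar d=-\mathbb P_n[(\tau-d)_+]_0+\frac1n\sum_i\mathbb I\{d_i\le\tau\}(\hat d_i-d_i)+O(h'^2).\tag{17}$$
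Since $[W^\sharp]_0\prec1$, we have $[(\tau-d)_+]_0\prec1$. So $|\bar d_n-\bar d|\le Ch'$, and (2) gives $|\hat q-q(W^\sharp)|\le C\rho(W^\sharp)h'$. Taking $W^\sharp=W$ and using the Borel–Cantelli lemma proves Theorem 3.1. ∎

**The two quantiles.** In the setting of A.5, $h'\le Ch$. Write $U=O_*(\eta)$ if $\mathbb P(|U|>t)\le C\eta/t$ for $0<t\le n^{-1/2}$. This property is preserved by sums and bounded multiples. It holds if $U$ has $L^1$ norm $O(\eta)$ outside a negligible event.

Put $\psi_Y=-(G+\Lambda_Y)/F'(y)$ and $y_\pm=y+\mathbb P_n\psi_Y\pm t$. Proposition A.5 gives $\mathbb E|\Gamma_n(y_\pm)\mp F'(y)t|\le C\eta$. So $\Gamma_n(y_-)<0<\Gamma_n(y_+)$ with probability at least $1-C\eta/t$. On this event the tube is nonempty, and $y_-<\hat y\le y_+$ by monotonicity. Thus
$$\hat y-y=\mathbb P_n\psi_Y+O_*(\eta).$$
The same argument with $b=0$ and $\epsilon=\infty$ gives $\hat\xi-\xi=\mathbb P_n\psi_T+O_*(\eta)$. Here $\psi_T=(\alpha-\mathbb I\{T^\sharp\le\xi\}-\Lambda_T)/f_T(\xi)$, and $\Lambda_T$ is the corresponding instance of (15).

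**The $k$-mean distance.** Let $(m_1,m_2)(Z)=\mathbb I\{d\le\tau\}(W^\sharp-(\xi,0))/d$, so that $\mathbb Em_1=\vartheta$. Linearizing the Euclidean norm in $\hat d_i$ costs at most $Ch\min(1,h/d_i)$. By (8), this has mean $O(h^{7/4})$. The second term on the right of (17) is therefore
$$\frac1n\sum_i\big\langle(m_1,m_2)(Z_i),\hat W_i-W_i^\sharp\big\rangle-\vartheta(\hat\xi-\xi)+O_*(\eta).$$

Replace $\hat W_i$ by $\tilde W$ computed from $\mathcal D^i$ at $Z_i$, and apply (12). Up to $O(\eta)$ in $L^1$, the average above becomes $n^{-2}\sum_{i\ne l}K(Z_i,Z_l)$, where
$$K(Z,x)=\langle m_1(Z)\mathbf e+m_2(Z)\omega,\ H(Z,x)\rangle.$$
This kernel is centered in its second argument, and $K(Z,Z_1)\prec1$. Put $\Lambda_d(x)=\mathbb EK(Z,x)$. Then $K(z,x)-\Lambda_d(x)$ is centered in both arguments, so the double average equals $\mathbb P_n\Lambda_d$ up to $O(1/n)$ in $L^2$. Hence
$$\bar d_n-\bar d=\mathbb P_n\psi_d+O_*(\eta),\qquad\psi_d=-[(\tau-d)_+]_0+\Lambda_d-\vartheta\psi_T.$$

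**Conclusion.** Outside a negligible event, (2) and the first-order bounds give
$$\frac{\hat q-q(W^\sharp)}{\rho(W^\sharp)}=\frac{(\hat y-y)-ay(\bar d_n-\bar d)}{1+|y|}+O(h^2).$$
This equals $\mathbb P_n\psi+O_*(\eta)$ with $\psi=(\psi_Y-ay\psi_d)/(1+|y|)$, which is (4) with
$$\Lambda=-\frac{\Lambda_Y}{F'(y)}-ay\left(\Lambda_d+\frac{\vartheta\,\Lambda_T}{f_T(\xi)}\right).\tag{18}$$
Both $\psi_Y$ and $\psi_d$ are centered and $\prec1$, and these two facts did not use $p\le n$. Lyapunov's theorem gives the limit law. This proves Theorem 3.2. ∎

### A.7 Proof of Theorem 4.1

**The bias of the MAD.** Let $n=2r+1$, and let $x_1,\dots,x_n$ be standard normal, with median $\hat m$ and MAD $\hat s$. Write $\varphi_s=\varphi(s)$ and $Q(m,t)=\Phi(m-t)/\Phi(m)$. Given $\hat m=m$, the MAD is the $r$-th smallest of $2r$ independent distances. Half have survival function $Q(m,\cdot)$ and half have $Q(-m,\cdot)$.

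Let $\bar F_m(t)=1-\frac12\{Q(m,t)+Q(-m,t)\}$. Let $U\sim\mathrm{Beta}(r,r+1)$ be independent of $\hat m$, and put $\check s=\bar F_{\hat m}^{-1}(U)$. This is distributed as the same order statistic of i.i.d. draws from $\bar F_{\hat m}$. Redefine $\check s=s$ on the negligible event $|\hat m|+|U-\frac12|>c$, so that $\check s-s\prec n^{-1/2}$.

By [Ehm(1991)], a sum of $N$ independent Bernoulli variables with means $\pi_i$ and average mean $\bar\pi$ is within $\sum(\pi_i-\bar\pi)^2/((N+1)\bar\pi(1-\bar\pi))$ of $\mathrm{Bin}(N,\bar\pi)$ in total variation. Apply this, given $\hat m$, to the number of distances at most $t$. For $|t-s|\le h$, the distribution functions of $\hat s$ and $\check s$ then differ by $O(\mathbb E\hat m^2)=O(1/n)$. Both variables have negligible tails outside this range, so $\mathbb E\hat s-\mathbb E\check s=o(1/n)$.

Since $\bar F_m$ is even in $m$, up to a term $\prec n^{-3/2}$ we have
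$$U-\tfrac12=2\varphi_s(\check s-s)-s\varphi_s(\check s-s)^2-\tfrac12Q_{mm}(0,s)\,\hat m^2,$$
where $Q_{mm}(0,s)=2s\varphi_s-8\varphi_s/\sqrt{2\pi}+2/\pi$. Here $n\mathbb E(U-\frac12)=-\frac12$, $n\mathbb E(\check s-s)^2\to1/(16\varphi_s^2)$ and $n\mathbb E\hat m^2\to\pi/2$. With $\Delta=\hat s/s-1$, it follows that
$$n\,\mathbb E\Delta\to\frac1{32\varphi_s^2}+\frac\pi4-\frac{\sqrt{\pi/2}}s\approx-0.763.$$
This agrees with the numerical bias correction of [Hayes(2014)].

**The matched pair.** Symmetry gives $\beta=0$. The columns are independent, so
$$\lambda^2=\mathbb E\frac{\overline{x^2}-2\hat m\bar x+\hat m^2}{(1+\Delta)^2}=1+\mathbb E\big[-2\Delta+3\Delta^2-2\Delta(\overline{x^2}-1)-2\hat m\bar x+\hat m^2\big]+O(n^{-3/2}).$$
Lemma A.2(b) gives $n\mathbb E\Delta^2\to1/(16s^2\varphi_s^2)$, $n\mathbb E[\Delta(\overline{x^2}-1)]\to1$ and $n\mathbb E[\hat m\bar x]\to1$. Adding the terms yields $n(\lambda^2-1)\to c_*$.

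**Regularity.** Let $W^\sharp$ be $W$ or $W^\circ$. The variables $T$ and $R$ are independent, and $\xi=\Phi^{-1}(\alpha)/s>0$. The tube has probability tending to one, because $1/s<2$. Since $y\in[\exp(-b)\xi,\xi]$, the value $\gamma(y,R^\sharp)$ is bounded, and so
$$F'(y)=\mathbb E\big[\mathbb I\{R^\sharp\le\epsilon\}f_T(\gamma(y,R^\sharp))\gamma_1(y,R^\sharp)\big]\ge c.$$
Finally, $d$ is a $C$-Lipschitz function of $X_0$. By the Gaussian isoperimetric inequality, its density at $\tau$ is at least $\varphi(\Phi^{-1}(\kappa))/C$.

**The shift.** We have $|\gamma(y,R^\sharp)-\exp(b)y|\le C/R^2$ and $\mathbb ER^{-2}=O(1/p)$. The equation $\alpha=\mathbb E[\Phi(s\gamma(y,R^\sharp))\mid R^\sharp\le\epsilon]$ thus gives $y=\exp(-b)\xi+O(1/p)$ for both pairs.

Let $d$ and $d^\circ$ be the distances for $W$ and $W^\circ$. Then $|d^\circ-\lambda d|\le|\lambda-1|\,|T-\xi|$ and $\mathbb E|d-\sqrt p/s|\le C$. The map $d\mapsto\bar d$ is positively homogeneous and 1-Lipschitz in $L^1$. Hence $\bar d^\circ-\bar d=(\lambda-1)\kappa\sqrt p/s+O(1/n)$, and
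$$\log\frac{q(W^\circ)}{q^*}=-\left(\frac{a\kappa_0c_*}{2s}+o(1)\right)\frac{\sqrt p}n.$$
Case 1 of Theorem 3.2 now gives (5), with $\mathcal N_n=(1+1/y)\,n^{-1/2}\sum\psi(Z_i)$.

**The variance.** It remains to bound $\operatorname{Var}\psi(Z)$ from below. Put
$$\mathcal G_p=\frac{\|X_0\|^2-p}{\sqrt{2p}},\qquad\mathcal Q=\frac1{2p}\sum_{j\ne l}(X_{0j}^2-1)(X_{0l}^2-1).$$
Then $\mathcal Q$ is orthogonal to $\Lambda(Z)$, and $\mathcal Q-(\mathcal G_p^2-1)\to0$ in $L^2$. The pair $(T,\mathcal G_p)$ converges in law to $(T,\mathcal G)$, with $\mathcal G$ standard normal and independent of $T$. In probability, $Y-\exp(-b)T\to0$ and $d^\circ-\lambda\sqrt p/s-\mathcal G_p/(s\sqrt2)\to0$.

All terms of (4) have bounded moments, and in the limit only $(\tau-d^\circ)_+$ is correlated with $\mathcal Q$. With $t_0=\Phi^{-1}(\kappa_0)$,
$$(1+1/y)\,\mathbb E[\psi(Z)\mathcal Q]\to\frac a{s\sqrt2}\,\mathbb E[(t_0-\mathcal G)_+(\mathcal G^2-1)]=\frac{a\,\varphi(t_0)}{s\sqrt2}>0.$$
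Since $\mathbb E\mathcal Q^2\le2$, the Cauchy–Schwarz inequality completes the proof. ∎
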